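# Total Market Power of a Large Population of Linear Quadratic Agents under Uniform Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many dynamic agents can hold market power at once when a resource is sold over $K$ periods at competitive uniform prices under a peak constraint. The $N$ agents are linear quadratic, without state or input constraints. An agent's market power is the square root of the fraction of its best attainable utility that it forgoes by being truthful when the others are. We determine the total market power in the worst case over target trajectories and capacities. For scalar agents with constant coefficients that value only their state, it is at most $2$ for every $N$ and $K$. With bounded time-varying coefficients, and with lossless agents admitted, its largest value has order $\min\{N,K^{2/3}\}$. With constant coefficients, poles in $(0,1]$ and costly effort, its supremum over populations is $\frac1\pi\ln K+O(1)$. For time-invariant single-output agents of fixed order $n\ge2$, with zeros in a given conjugation-symmetric subset of the closed unit disc, the supremum is comparable to a covering number of that subset.

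## I. Introduction

Uniform pricing is usually justified by the size of the market: one agent among many barely moves the price, so it has little reason to misreport. This argument has been made precise for exchange economies [2] and for general mechanisms [3]. Related work gives conditions on supply that make an assignment market large [4], and bounds the number of influential players when types are random [5]. For dynamic agents, Li, Zhang, Lian and Kalsi [1] proposed a uniform-price mechanism based on competitive equilibrium. They bound the price impact of a scalar linear quadratic agent by $C/N$, without tracking the dependence of $C$ on the horizon.

A second line of work computes market power in quadratic models. Anthropelos [6] found the gain of one trader who misreports in a mean-variance market. Price impact with several goods is described by matrices in [7], [8], and competition among batteries is analyzed in [9], [10]. These works characterize strategic behavior in a given market. To our knowledge, none asks how much market power a class of dynamics can support in total.

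In this paper we study that question for the mechanism of [1]. With one period, the agents' shares of the price response add up to one, so few agents can have a large share. With $K$ periods, different agents may dominate different price patterns, and the general bound on the sum is only $\min\{N,K\}$. This bound says nothing when the horizon is long. The same sum is known as total sensitivity in sampling theory [11], and it governs the sparsification of sums of positive semidefinite matrices [12]. Our task is to evaluate it for the matrices that dynamic agents generate.

The main contribution is a set of matching upper and lower bounds. For the scalar agents of [1] with constant coefficients, the sum is at most $2$, whatever the horizon. With bounded time-varying coefficients and lossless agents admitted, its worst case has order $\min\{N,K^{2/3}\}$. With constant coefficients, poles in $(0,1]$ and an effort cost, the worst case is $\frac1\pi\ln K+O(1)$. For time-invariant single-output agents of fixed order with zeros in the closed unit disc, we determine the growth rate from the location of the zeros. For agents whose impulse response is a one-signed combination of nonincreasing positive exponentials, the rate is logarithmic regardless of order. All results concern relative gains from unilateral deviations, and their sharpness allows a free choice of targets and capacities.

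Section II formulates the problem, and Section III reduces it to a question about matrices. Sections IV and V treat scalar and higher-order agents, respectively.

## II. Problem Formulation

This section describes the agents and the mechanism, and defines market power.

### A. Individual Utility Maximization

There are $N\ge2$ agents and $K$ periods. An agent that receives $a\in\mathbb R^K$ at prices $p\in\mathbb R^K$ pays $p^Ta$. In every model below, eliminating the state gives a valuation
$$V^i(a)=(b^i)^Ta-\tfrac12a^TH_i^{-1}a,\tag{1}$$
measured relative to $a=0$. The positive definite matrix $H_i$ depends only on the dynamics and the cost weights. The vector $b^i$ is an invertible affine function of the agent's target trajectory. The utility $V^i(a)-p^Ta$ is maximized by the price response
$$\mu^i(p)=H_i(b^i-p).$$

### B. The Market Power Problem

The coordinator buys at wholesale prices $p^w$ and must respect $\sum_i a^i\le D$. The capacity $D\in\mathbb R^K$ is net of inflexible load, so its entries may have either sign.

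In the mechanism $\Gamma_c$ of [1], the coordinator collects reports, maximizes reported welfare, and charges the supporting price. We allow any report of the form (1). The outcome is the unique solution of
$$a^i=\mu^i(p),\quad p\ge p^w,\quad \sum_i a^i\le D,\quad (p-p^w)^T\Big(D-\sum_i a^i\Big)=0,\tag{2}$$
where the responses are computed from the reports.

**Definition 1 (Market power).** Suppose that all agents other than $i$ are truthful. Let $U_i$ be the utility of agent $i$ under its truthful report, and $U_i^*$ the supremum of its utility over all reports. Its market power is $\rho_i=\sqrt{1-U_i/U_i^*}$, with $\rho_i=0$ if $U_i^*=0$.

Our problem is to find how large $\sum_i\rho_i$ can be for a given class of dynamics.

## III. Market Power under the Uniform-Price Mechanism

We first identify worst-case market power with a share of the price response. We then give a tool for bounding the sum of the shares.

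### A. Shares and Incentives

**Definition 2 (Shares).** Let $H=\sum_jH_j$. The share of agent $i$ and the total share are
$$s_i=\max_{p\ne0}\frac{p^TH_ip}{p^THp},\qquad S=\sum_i s_i .$$

The maximum is unchanged if complex vectors and conjugate transposes are used. Since $s_i\le\operatorname{tr}(H^{-1}H_i)$, we have $1\le S\le\min\{N,K\}$.

**Proposition 1.** *Always $\rho_i\le s_i$. For any $H_1,\dots,H_N$ and $p^w$, there are targets and a capacity for which $\rho_i=s_i$ for all $i$ simultaneously. In that market, each agent attains $U_i^*$ by misreporting only its target.*

*Proof.* Fix $i$. Put $|a|^2=a^TH_i^{-1}a$ and $c=(1-s_i)/s_i$, so that $H-H_i\succeq cH_i$. Let $(a,p)$ be the agent's allocation and the price under truth-telling. Then $U_i=|a|^2/2$.

Let $(a-\delta,p-u)$ be the outcome of a misreport, and let $Q,Q'$ be the total allocations before and after it. By (2),
$$u^T(Q-Q')=(p-p^w)^T(D-Q')+(p-u-p^w)^T(D-Q)\ge0 .$$
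Also $Q-Q'=\delta-(H-H_i)u$. With $t=(u^TH_iu)^{1/2}$, this gives $u^T\delta\ge ct^2$, and hence $|\delta|\ge ct$. The gain from the misreport is
$$u^Ta-u^T\delta-\tfrac12|\delta|^2\le t|a|-\frac{c^2+2c}{2}t^2\le\frac{|a|^2}{2(c^2+2c)}=\frac{s_i^2}{1-s_i^2}U_i .\tag{3}$$
Thus $U_i^*\le U_i/(1-s_i^2)$, which is the first claim.

For equality, choose $v_i\ne0$ with $H_iv_i=s_iHv_i$, and put $u_i=s_i^2v_i/(1-s_i^2)$. Choose $p\ge p^w$ with $p-u_i\ge p^w$ for every $i$. Set $b^i=p+v_i$ and $D=\sum_iH_iv_i$. The truthful outcome has price $p$ and allocations $a^i=H_iv_i$.

Let $\delta=(H-H_i)u_i=cH_iu_i$. If agent $i$ reports $p-u_i+H_i^{-1}(a^i-\delta)$ in place of $b^i$, then (2) holds with price $p-u_i$ and allocation $a^i-\delta$. Both inequalities in (3) are then equalities. ∎

So $S$ is exactly the worst-case total market power. In particular, at most $S/\sqrt\epsilon$ agents forgo a fraction $\epsilon$ or more of their best utility by being truthful.

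**Remark 1.** For identical matrices, (3) gives the relative gain $1/(N^2-1)$ found in [6]. Proposition 1 extends that calculation to unequal matrices and peak constraints. If $p^w$ and the initial states vanish, the equality example can be scaled to have arbitrarily small targets and misreported targets.

### B. A Bound on the Total Share

The next lemma is the standard leverage-score argument (compare [11]), applied to matrix factors.

**Lemma 1.** *Suppose that $\kappa_1F_iF_i^*\preceq H_i\preceq\kappa_2F_iF_i^*$ for all $i$, where $\kappa_1>0$ and the complex $K\times K$ matrices $F_i$ span a space of dimension $m$. Then $S\le(\kappa_2/\kappa_1)m$.*

*Proof.* Form the $N\times K^2$ matrix whose $i$th row lists the entries of $F_i$. Let $\Pi$ be the orthogonal projector onto its column space. Then $F_i=\sum_j\Pi_{ij}F_j$ and $\sum_j|\Pi_{ij}|^2=\Pi_{ii}$. By Cauchy–Schwarz,
$$\|F_i^*p\|^2\le\Pi_{ii}\sum_j\|F_j^*p\|^2 .$$
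Hence $s_i\le(\kappa_2/\kappa_1)\Pi_{ii}$, and $\operatorname{tr}\Pi=m$. ∎

## IV. The Scalar Case

This section treats the agents of [1], first with constant and then with time-varying coefficients. It then adds a cost of effort.

### A. Problem Setup

Omitting the agent index, the dynamics and the valuation are
$$x_k=Ax_{k-1}+B_ka_k,\qquad \sum_{k=1}^K\Big[\beta_k(x_k-d_k)^2-\frac\eta2a_k^2\Big],$$
with $B_k<0$, $\beta_k<0$ and $\eta\ge0$. The model of [1] has $\eta=0$. We label the states so that every input affects a penalized state.

Let $Z$ be the delay matrix, so $(Zx)_1=0$ and $(Zx)_k=x_{k-1}$ for $k>1$. Put $L_A=I-AZ$, $M_A=L_AL_A^T$ and $M=M_1$. When $\eta=0$,
$$H_i=F_iF_i^T,\qquad F_i=\operatorname{diag}(1/B_k)\,L_A\operatorname{diag}\big((2|\beta_k|)^{-1/2}\big).\tag{4}$$
With $y_{K+1}=0$ and $e_1$ the first unit vector,
$$y^TMy=\sum_{k=1}^K(y_k-y_{k+1})^2,\qquad M_A=AM+(1-A)^2I+A(1-A)e_1e_1^T.\tag{5}$$
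The eigenvalues and orthonormal eigenvectors of $M$ are, for $1\le l\le K$,
$$\omega_l=4\sin^2\frac{\xi_l}2,\qquad u_l(k)=\frac{2\cos((k-\frac12)\xi_l)}{\sqrt{2K+1}},\qquad \xi_l=\frac{(2l-1)\pi}{2K+1}.\tag{6}$$
In particular, $\omega_1\le\pi^2/(4K^2)$.

### B. Constant Coefficients

**Proposition 2.** *Let $\eta=0$, and let each agent's $B$ and $\beta$ be constant in time. Then $S\le2$ for all $N$, $K$ and parameter values. The constant $2$ is optimal.*

*Proof.* By (4), each $F_i$ lies in the span of $I$ and $Z$, so Lemma 1 applies.

For optimality, give all agents the same $B$ and $\beta$. Let $A^1=1/2$ and $A^j=1$ for $j>1$. Testing with $e_1$ gives $s_j\ge1/N$. By (5), $u_1^TM_{1/2}u_1\ge1/4$, so $1-s_1\le4N\omega_1$. Thus $S\ge2-1/N-\pi^2N/K^2$. ∎

The example shows that one agent among arbitrarily many of equal size can have a share close to one. The proposition shows that three agents never can.

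### C. Time-Varying Coefficients

**Proposition 3.** *Let $\eta=0$ and*
$$A\in[\underline A,\bar A]\subset(0,2],\qquad B_k\in[\underline B,\bar B],\qquad \beta_k\in[\underline\beta,\bar\beta],$$
*where $\underline B<\bar B<0$ and $\underline\beta\le\bar\beta<0$. Let $\gamma$ be the distance from $1$ to $[\underline A,\bar A]$. Over populations of $N$ such agents,*
$$\sup S\asymp\min\{N,\;K^{2/3},\;\gamma^{-2}\},$$
*where $0^{-2}=\infty$. If $\gamma=0$, some population has $s_i\ge1-CN^3/K^2$ for every $i$. All constants depend only on the bounds for $B_k$ and $\beta_k$.*

*Proof.* By (4), $\|H_i\|\le C$. Suppose $p_1=0$, and put $y_k=p_k/B^i_k$. Equations (4) and (5), together with $y^TMy\le4\|y\|^2$, give
$$p^TH_ip\asymp y^TMy+(1-A^i)^2\|y\|^2.\tag{7}$$

*Upper bound.* Fix an integer $1\le\ell\le K$. The vectors $p$ that vanish at periods $1,\ell+1,2\ell+1,\dots$ form a subspace of codimension $\lceil K/\ell\rceil$. On this subspace, Cauchy–Schwarz within each block of $\ell$ periods gives $\|y\|^2\le\ell^2y^TMy$. Hence, on this subspace,
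$$p^THp\ge\theta\|p\|^2,\qquad \theta=cN(\ell^{-2}+\gamma^2).$$
By the min-max principle, $H$ has at most $\lceil K/\ell\rceil$ eigenvalues below $\theta$. Let $\Pi$ be their spectral projector. Splitting $H^{-1}$ along $\Pi$ and $I-\Pi$ gives
$$s_i=\|H_i^{1/2}H^{-1}H_i^{1/2}\|\le\operatorname{tr}(H_iH^{-1}\Pi)+\|H_i\|/\theta .$$
Summing over $i$,
$$S\le\lceil K/\ell\rceil+\frac{C}{\ell^{-2}+\gamma^2}.$$
The choices $\ell=\lceil K^{1/3}\rceil$ and $\ell=K$, together with $S\le N$ and $\gamma\le1$, prove the upper bound.

*Lower bound.* Give every agent the admissible $A$ with $|1-A|=\gamma$. Take $m\le\min\{N,K/\ell\}$ disjoint blocks of $\ell$ consecutive periods. Divide the agents into $m$ groups of size at most $2N/m$, one for each block. An agent's gain $B_k$ alternates between $\underline B$ and $\bar B$ on its own block, and equals $\bar B$ elsewhere.

Fix a block. Let $p$ equal $\sin(\pi t/\ell)$, $t=0,\dots,\ell-1$, on this block and zero elsewhere. Then $p_1=0$ and $p^TMp\le(\pi/\ell)^2\|p\|^2$. By (7), an agent outside the corresponding group has
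$$p^TH_jp\le C(\ell^{-2}+\gamma^2)\|p\|^2 .$$
For an agent inside the group, $y_k=\alpha_kp_k$, where $\alpha_k$ alternates between $1/\underline B$ and $1/\bar B$. Since
$$y_k-y_{k+1}=(\alpha_k-\alpha_{k+1})p_k+\alpha_{k+1}(p_k-p_{k+1}),$$
we get $p^TH_ip\ge c\|p\|^2$ once $\ell$ exceeds a constant $\ell_0$. Therefore
$$S\ge\frac{c}{m^{-1}+\ell^{-2}+\gamma^2}.$$
Take $\ell=\lceil K^{1/3}\rceil$ and $m=\min\{N,\lfloor K/\ell\rfloor\}$. If $\ell\le\ell_0$, the bound $S\ge1$ suffices.

For the last claim, take $m=N$ and $\ell=\lfloor K/N\rfloor$. The same estimates give $1-s_i\le CN/\ell^2$. If $\ell\le\ell_0$, the claim is trivial after enlarging $C$. ∎

With Proposition 1, this gives the population size that a long horizon requires.

**Corollary 1.** *In the setting of Proposition 3 with $\gamma=0$, the worst-case average market power tends to zero if and only if $N/K^{2/3}\to\infty$. If $N/K^{2/3}\to0$, there are markets in which $\min_i\rho_i\to1$.*

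### D. Costly Effort

We return to constant coefficients and allow $\eta>0$. Agents can now differ in their response times, and the total is no longer bounded.

**Proposition 4.** *Over all finite populations with constant coefficients, $0<A\le1$ and $\eta\ge0$,*
$$\frac1\pi\ln K-1\le\sup S\le\frac1\pi\ln K+9 .$$

*Proof. Step 1: decomposition.* For one agent, put $q=2|\beta|B^2$. Its response matrix is $(\eta I+qM_A^{-1})^{-1}$. Define
$$\kappa=q+\eta(1-A)^2,\quad h_i=\frac{(1-A)^2}\kappa,\quad w_i=\frac{qA}{\kappa^2},\quad \tau_i=\frac{\eta A}\kappa,\quad g_i(\omega)=\frac{w_i\omega}{1+\tau_i\omega}.$$
By (5) and the Sherman–Morrison formula,
$$H_i=h_iI+g_i(M)+\varepsilon_iv_iv_i^T,\qquad v_i=(I+\tau_iM)^{-1}e_1,$$
where $0\le\varepsilon_i\le w_i(1-A)\le\sqrt{w_ih_i}$. The last inequality uses $qA\le\kappa$.

Put $h=\sum_ih_i$ and $g=\sum_ig_i$. Since $H\succeq hI+g(M)$,
$$s_i\le\frac{h_i}h+\sqrt{w_ih_i}\;v_i^T(hI+g(M))^{-1}v_i+\sigma_i,\qquad \sigma_i=\max_{\omega_1\le\omega\le4}\frac{g_i(\omega)}{g(\omega)}.\tag{8}$$
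If $h=0$, the first two terms are absent. Otherwise the first terms sum to $1$.

*Step 2: the second terms of (8).* Their sum is $\sum_n(J_n-J_{n-1})/(h+g(\omega_n))$, where $J_0=0$ and
$$J_n=\sum_i\sqrt{w_ih_i}\sum_{l\le n}\frac{u_l(1)^2}{(1+\tau_i\omega_l)^2}.$$
Let $\Delta=2/(2K+1)$. By (6), $u_l(1)^2\le2\Delta$ and $\sqrt{\omega_l}\ge l\Delta$. The inner sum is therefore at most
$$\min\Big\{2\sqrt{\omega_n},\;2\int_0^\infty\frac{dt}{(1+\tau_it^2)^2}\Big\}\le\Big(\frac{8\omega_n}{1+\tau_i\omega_n}\Big)^{1/2}.$$
Cauchy–Schwarz gives $J_n^2\le8h\,g(\omega_n)$. Since $J_n$ is nondecreasing, the second terms sum to at most
$$\int_0^\infty\frac{dJ}{h+J^2/(8h)}=\sqrt2\,\pi .$$

*Step 3: an inequality for the $\sigma_i$.* Let $y_i$ attain the maximum in (8), and put $P_{ij}=g_j(y_i)/g(y_i)$. The rows of $P$ sum to one, $P_{ii}=\sigma_i$, and
$$\frac{P_{ij}P_{ji}}{\sigma_i\sigma_j}=\frac{(1+\tau_iy_i)(1+\tau_jy_j)}{(1+\tau_jy_i)(1+\tau_iy_j)}.\tag{9}$$
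This is a cross ratio of $y_i,y_j,-1/\tau_i,-1/\tau_j$, so Möbius maps preserve it.

Choose $R>1$ with $16R/(R+1)^2=\omega_1$. Then $R\le16/\Delta^2\le36K^2$. With $y_*=8R/(R+1)$, the map $T(y)=(Ry-y_*)/(y_*-y)$ sends $[\omega_1,4]$ onto $[1,R]$ and $[-\infty,0]$ onto $[-R,-1]$. Write
$$T(y_i)=e^{m_i+\delta_i},\qquad T(-1/\tau_i)=-e^{m_i-\delta_i},$$
so that $m_i\in[0,\ln R]$. Then (9) equals
$$\frac{\cosh(\delta_i+\delta_j)+\cosh(\delta_i-\delta_j)}{\cosh(\delta_i+\delta_j)+\cosh(m_i-m_j)}\ge\frac2{1+\cosh(m_i-m_j)}=\psi(m_i-m_j)^2,$$
where $\psi(t)=\operatorname{sech}(t/2)$. We now use geometric symmetrization, a standard device for nonnegative matrices [13]. With $\sigma=\sum_i\sigma_i$,
$$\sum_{i,j}\sigma_i\sigma_j\psi(m_i-m_j)\le\sum_{i,j}\sqrt{\sigma_iP_{ij}\,\sigma_jP_{ji}}\le\sum_{i,j}\frac{\sigma_iP_{ij}+\sigma_jP_{ji}}2=\sigma.\tag{10}$$

*Step 4: the sum of the $\sigma_i$.* The Fourier transform of $\psi$ is $2\pi\operatorname{sech}(\pi\xi)>0$. Hence $\langle\nu,\nu'\rangle=\iint\psi(t-t')\,d\nu(t)\,d\nu'(t')$ is a positive semidefinite form on finite signed measures. Moreover $\int\psi=2\pi$, and for $t\ge0$,
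$$\int_t^\infty\psi=2\arcsin\psi(t)\le\pi\psi(t).$$
Let $\nu$ have mass $\sigma_i$ at each $m_i$. Let $\nu'$ be Lebesgue measure on $[0,\ln R]$ plus a mass $\pi$ at each endpoint. The tail bound gives $\psi*\nu'\ge2\pi$ on this interval, so $\langle\nu,\nu'\rangle\ge2\pi\sigma$. Also $\langle\nu',\nu'\rangle\le2\pi\ln R+8\pi^2$. By Cauchy–Schwarz and (10),
$$(2\pi\sigma)^2\le\sigma\,(2\pi\ln R+8\pi^2).$$
Thus $\sigma\le\frac1\pi\ln(6K)+2$. Adding $1+\sqrt2\pi$ proves the upper bound.

*Step 5: the lower bound.* Take $A=1$. Then $H_i=g_i(M)$, and $w_i,\tau_i>0$ are arbitrary. Let the points $t_i$ form a grid of mesh $\epsilon$ in $[\ln\omega_1,\ln\omega_K]$, and set $\tau_i=e^{-t_i}$ and $w_i=e^{-t_i/2}$. Then
$$g_i(e^t)=\tfrac12e^{t/2}\psi(t-t_i),\qquad \sum_j\psi(t-t_j)\le1+2\pi/\epsilon .$$
Let $\operatorname{dist}(t)$ be the distance from $t$ to the nearest $\ln\omega_l$. Testing with the corresponding eigenvector gives $s_i\ge\psi(\operatorname{dist}(t_i))/(1+2\pi/\epsilon)$. Letting $\epsilon\to0$,
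$$\sup S\ge\frac1{2\pi}\int_{\ln\omega_1}^{\ln\omega_K}\psi(\operatorname{dist}(t))\,dt .$$
By (6), the interval has length at least $2\ln K-1$, and $\ln(\omega_{l+1}/\omega_l)\le4/(2l-1)$. Since $\psi(t)\ge1-t^2/8$, the integral falls short of the length by at most $\frac1{96}\sum_l(4/(2l-1))^3<1$. This proves the lower bound. ∎

**Remark 2.** Proposition 3 keeps all coefficients within fixed bounds. The lower bounds in Proposition 4 and in the next section use agents whose weights range over many scales.

## V. The Higher-Order Case

In this section we show that, for time-invariant agents, growth with the horizon is governed by the zeros of the system.

### A. Problem Setup

An agent now has a scalar output $y=G(Z)a+y^0$, where $y^0$ is the free response. The transfer function $G$ is real and rational in the delay variable $z$, with $G(0)$ finite and nonzero. The valuation is $\beta\|y-d\|^2$ with $\beta<0$. Thus
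$$H_i=F_i(Z)F_i(Z)^T,\qquad F_i=(2|\beta^i|)^{-1/2}/G_i .$$

Let $\Lambda$ be a nonempty subset of the closed unit disc that is closed under conjugation. An agent has *order at most $n$ and zeros in $\Lambda$* if
$$F_i(z)=\frac{P(z)}{\prod_l(1-\lambda_lz)},$$
where $\deg P\le n$, there are at most $n$ factors, and every $\lambda_l\in\Lambda$. The poles of the system, which are encoded in $P$, are unrestricted.

We measure $\Lambda$ by the Whitney decomposition of the disc, stopped at depth $1/K$.

**Definition 3 (Covering number).** Let $J=\lceil\log_2K\rceil$. Divide the closed disc into the rings $2^{-j-1}<1-|\lambda|\le2^{-j}$ for $0\le j<J$, and a last ring $0\le1-|\lambda|\le2^{-J}$. Cut ring $j$ into $2^j$ equal sectors, called cells of size $2^{-j}$. Let $\chi_K(\Lambda)$ be the number of cells that meet $\Lambda$.

### B. Agents of Fixed Order

**Proposition 5.** *There are absolute constants $c,C>0$ with the following property. For $n\ge2$, over all finite populations of order at most $n$ with zeros in $\Lambda$,*
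$$c\,\chi_K(\Lambda)\le\sup S\le Cn^3\chi_K(\Lambda).$$

*Proof. Upper bound.* Consider a cell of size $\delta$ that meets $\Lambda$. Choose at most $Cn^2$ points in it so that each $\lambda$ in the cell is within $\delta/(4n)$ of a chosen point $\lambda'$. Since $\|(I-\lambda Z)^{-1}\|\le\sum_{k<K}|\lambda|^k\le2/\delta$,
$$\|(I-\lambda'Z)(I-\lambda Z)^{-1}-I\|\le\frac1{2n}.$$
Replace each $\lambda_l$ in $F_i$ by $\lambda_l'$ to obtain $\tilde F_i$. Then $F_i(Z)=\tilde F_i(Z)R_i$, where the singular values of $R_i$ lie in $[1/2,2]$.

By partial fractions, every $\tilde F_i$ lies in the span of $1,z,\dots,z^n$ and the functions $(1-\lambda'z)^{-m}$, $1\le m\le n$. This space has dimension at most $Cn^3\chi_K(\Lambda)$, and Lemma 1 applies.

*Lower bound.* Since $S\ge1$, we may assume $\chi_K(\Lambda)\ge2$. Choose one point $\lambda_j=|\lambda_j|e^{\mathrm i\theta_j}\in\Lambda$ from each cell that meets $\Lambda$, and let $\delta_j$ be the size of its cell. Define one agent for each point by
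$$F_j(z)=\frac{\delta_j^{3/4}}2\Big(\frac1{1-\lambda_jz}+\frac1{1-\bar\lambda_jz}\Big).$$
Fix $i$. Put $\zeta=(1-\delta_i/2)\bar\lambda_i$ and $p_k=\zeta^{k-1}$. Then
$$(F_j(Z)^Tp)_k=\delta_j^{3/4}\,p_k\sum_{m=0}^{K-k}\operatorname{Re}(\lambda_j^m)\,\zeta^m.\tag{11}$$

We first bound the aggregate response. The sum in (11) has modulus at most $|1-\lambda_j\zeta|^{-1}+|1-\bar\lambda_j\zeta|^{-1}$. We have $1-|\lambda_j\zeta|\ge\frac12\max\{\delta_i,\delta_j\}$, including in the last ring, where $\delta_j\le\delta_i$. With angles reduced to $[-\pi,\pi]$, it follows that
$$|1-\lambda_j\zeta|\ge c\,(\delta_i+\delta_j+|\theta_j-\theta_i|).$$
The same holds for $\bar\lambda_j$, with $-\theta_j$ in place of $\theta_j$. For each size $\delta$ there is at most one chosen point per sector of angle $2\pi\delta$. Summing over sectors, and then over dyadic sizes,
$$\frac{p^*Hp}{\|p\|^2}\le C\sum_\delta\sum_{m\ge0}\frac{\delta^{3/2}}{(\delta_i+\delta+m\delta)^2}\le C\sum_\delta\frac{\delta^{1/2}}{\delta_i+\delta}\le C\delta_i^{-1/2}.\tag{12}$$

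Now take $j=i$ and $k\le\lceil K/2\rceil$. Put $t=(1-\delta_i/2)|\lambda_i|^2$, so that $1-t\le3\delta_i$. Using $\cos^2\phi+\cos^22\phi\ge7/16$, the real part of the sum in (11) is
$$\sum_{m=0}^{K-k}t^m\cos^2(m\theta_i)\ge\frac7{32}\sum_{0\le m\le(K-k)/2}t^{2m}\ge c\min\Big\{K,\frac1{1-t}\Big\}\ge\frac{c'}{\delta_i}.$$
The last step uses $\delta_i>1/(2K)$. These periods carry at least half of $\|p\|^2$, so $p^*H_ip\ge c\,\delta_i^{-1/2}\|p\|^2$. Comparison with (12) bounds every $s_i$ below by an absolute constant. ∎

Counting cells gives three basic cases.

**Corollary 2.** *Fix $n\ge2$ and $\Lambda$, and let $K\to\infty$. Then $\sup S$ stays bounded if $\Lambda$ is a compact subset of the open disc. It has order $\ln K$ if $\Lambda=[0,1]$, and order $K$ if $\Lambda$ contains an arc of the unit circle.*

### C. Thermal Networks of Arbitrary Order

The dependence on the order disappears for transfer functions of the form
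$$G(z)=\sum_l\frac{B_l}{1-A_lz},\qquad B_l<0,\quad 0\le A_l\le1.\tag{13}$$
This class contains sampled resistor-capacitor models of buildings in which the temperature is measured at the node being cooled.

**Proposition 6.** *Over all finite populations of agents of the form (13), each with any finite number of terms, $\sup S\asymp\ln(2K)$ with absolute constants.*

*Proof.* We use a classical fact about Stieltjes functions [14, Ch. 7]. If $f(\tau)$ is a nonzero finite combination, with nonnegative coefficients, of $1$ and functions $1/(\tau+\gamma)$ with $\gamma\ge0$, then so is $1/(\tau f(\tau))$. Applied to $-G$ with $\tau=1-z$, it gives
$$-F(z)=\sum_lc_l\varphi_{\lambda_l}(z),\qquad \varphi_\lambda(z)=\frac{1-z}{1-\lambda z},\quad c_l\ge0,\quad\lambda_l\in[0,1].$$

Put $r=K/(K+1)$ and let $|z|\le r$. Since $1/\varphi_\lambda=\lambda+(1-\lambda)/(1-z)$, the values $\varphi_\lambda(z)$ lie in a common sector of opening less than $\pi/2$. Hence $\sum_lc_l|\varphi_{\lambda_l}(z)|\le\sqrt2\,|F(z)|$.

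The points $\lambda'\in[0,1]$ for which $1-\lambda'r$ is an integer power of $0.95$ number $O(\ln(2K))$. Rounding $\lambda$ down to such a point gives $|\lambda-\lambda'|\le(1-\lambda'r)/10$, and so $|\varphi_{\lambda'}/\varphi_\lambda-1|\le1/10$ on $|z|\le r$. Round every $\lambda_l$ to obtain $\tilde F$. Then $E=\tilde F/F-1$ is analytic on this disc, with $|E|\le\sqrt2/10$.

The matrices $Z$ and $rZ$ are conjugate by $\operatorname{diag}(r^k)$, whose condition number is less than $e$. Von Neumann's inequality gives
$$\|E(Z)\|\le e\,\|E(rZ)\|\le e\max_{|z|\le r}|E(z)|<\tfrac12 .$$
Lemma 1 therefore applies to the matrices $\tilde F_i(Z)$ with $\kappa_2/\kappa_1=9$. This proves the upper bound.

For the lower bound, take $G=-\lambda-(1-\lambda)/(1-z)$ with $0<\lambda<1$. With $x=L_1^{-1}a$,
$$\|G(Z)a\|^2=\|L_\lambda x\|^2=\lambda\|a\|^2+(1-\lambda)^2\|x\|^2+\lambda(1-\lambda)x_K^2 .$$
Cauchy–Schwarz gives $(1-\lambda^2)x_K^2\le\|L_\lambda x\|^2$, so the last term is at most half of the total. The agent's response matrix thus lies between one half and one times that of a scalar agent with $A=1$ and $\eta/q=\lambda/(1-\lambda)^2$. Varying $\lambda$ and $\beta$ produces all the agents in Step 5 of Proposition 4. Hence $\sup S\ge\max\{1,\frac12(\frac1\pi\ln K-1)\}$. ∎

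## VI. Conclusion

This paper measured the total market power that linear quadratic agents can hold under the mechanism of [1]. For the scalar agents of that paper, the total is at most $2$ with constant coefficients. With bounded time-varying coefficients and lossless agents admitted, its worst case has order $\min\{N,K^{2/3}\}$. With constant coefficients and poles in $(0,1]$, an effort cost gives $\frac1\pi\ln K+O(1)$, and for the fixed-order classes of Section V the rate is determined by the zeros. Hard state and input constraints, and equilibria in which several agents misreport together, remain to be studied.
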